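# Regularized Nonlinear Regression with Dependent Errors and Exponentially Many Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract:* You et al. (2022) established the oracle property of a penalized modified weighted least squares estimator for a fixed number $p$ of parameters. We prove it for $\log p=o(n)$ under the same moment and mixing conditions on the errors. This range cannot be enlarged. The number of nonzero parameters may diverge, and for identifiable models the result holds for the global minimizer over sparse vectors. The proof rests on two maximal inequalities that need only second moments and no mixing rate. Under $\phi$-mixing, the largest coordinate of the score obeys the same bound as for Gaussian errors. Under $\rho$-mixing, it is of order at most $(\log p/n)^{1/2-\gamma}$ for every $\gamma>0$. A counterexample shows that the loss in the second case cannot be reduced to a power of $\log n$.

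## 1. Introduction

Nonlinear models in biomechanics and geodesy often have more parameters than the data can determine, and their errors are often correlated and proportional to the signal. On the logarithmic scale such data follow

$$
y_t=f(x_t;\theta_0)+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}
$$

where $f$ is known, the $x_t$ are fixed, $\theta_0\in\mathbb R^p$ is sparse, and the dependent errors have an unknown mean $\mu$. You et al. (2022) estimated $\theta_0$ by penalizing a centered and weighted sum of squares. Their main theorem gives selection consistency and asymptotic normality of a local minimizer under any one of three mixing conditions. It keeps $p$ fixed, and they left a growing dimension as an open problem.

The obstacle is that their error conditions are very weak. Two of them require only uniformly integrable squares, with either no mixing rate or a logarithmic one. A union bound over the coordinates of the score is of little use under these conditions.

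We show that no further condition on the errors is needed. Let $s$ be the number of nonzero parameters and $\lambda_\epsilon$ the largest eigenvalue of the error covariance matrix. For bounded weighted derivatives and $\phi$-mixing or $\alpha$-mixing errors, the penalty level only has to dominate $\{\lambda_\epsilon(s+\log p)/n\}^{1/2}$. For $\rho$-mixing errors an arbitrarily small power of $n/\log p$ is lost, and some loss is unavoidable.

The fixed-dimensional theory of nonlinear least squares goes back to Jennrich (1969) and Wu (1981). You et al. (2023) treated a spatial version of (1.1), again with $p$ fixed. For independent observations, the oracle property of Fan and Li (2001) was extended to exponential dimension by Fan and Lv (2011), Zhang and Zhang (2012) and Fan et al. (2014). Yang et al. (2016) studied sparse nonlinear regression with independent sub-Gaussian noise. For linear models with dependent data, Wu and Wu (2016) analyzed the LASSO through functional dependence measures, with bounds that are polynomial in $p$ when only finitely many moments exist. Chen et al. (2026) obtained oracle properties with cointegrated regressors.

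Our maximal inequalities extend Nemirovski's inequality for independent summands (Dümbgen et al., 2010). The $\alpha$-mixing version follows from Dedecker and Merlevède (2015), and we claim no novelty for it. For $\phi$-mixing sequences, the exponential inequality of Samson (2000) has a bounded constant when $\sum\phi(m)^{1/2}<\infty$. For $\rho$-mixing sequences, the moment inequalities of Shao (1995) handle polynomial $p$. The bounds of Deb and Mukherjee (2024) allow large classes, but assume $\beta$-mixing and depend on its rate. To our knowledge, the $\phi$-mixing and $\rho$-mixing inequalities below are new.

Section 2 gives the estimator, the assumptions and the main results. Section 3 concerns sharpness, and Section 4 concludes. The proofs are in the supplementary material that follows.

## 2. Methods

### 2.1 Modified Weighted Least Squares

Let $\theta_0\in\Theta\subset\mathbb R^p$ have support $S=\{1,\dots,s\}$, where $1\le s<p$. Write $f(\theta)=(f(x_t;\theta))_{t\le n}$, $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. Given a deterministic weight matrix $W$ with $W\mathbf 1=\mathbf 1$, put

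$$
\Sigma_w=W^T(I-n^{-1}\mathbf 1\mathbf 1^T)W,\qquad A=\Sigma_w/\lambda_w,
$$

where $\lambda_w$ is the largest eigenvalue of $\Sigma_w$. Then $0\preceq A\preceq I$ and $A\mathbf 1=0$. The objective function is

$$
Q_n(\theta)=L_n(\theta)+\sum_{j=1}^p p_{\tau_n}(|\theta_j|),\qquad L_n(\theta)=\tfrac12\|A^{1/2}(y-f(\theta))\|_n^2 .
$$

This is the criterion of You et al. (2022) divided by $2n\lambda_w$, with the factor $2\lambda_w$ absorbed in the penalty. The error sequence is fixed. The model, the design, $W$, $p$ and $s$ may depend on $n$.

### 2.2 Notations and Assumptions

**Definition 1.** Let $\mathcal F_i^j=\sigma(\epsilon_i,\dots,\epsilon_j)$. The coefficients $\alpha(m)$ and $\phi(m)$ are the suprema of $|P(B\cap D)-P(B)P(D)|$ and $|P(D\mid B)-P(D)|$, respectively, over $t\ge1$, $B\in\mathcal F_1^t$ with $P(B)>0$, and $D\in\mathcal F_{t+m}^\infty$. The coefficient $\rho(m)$ is the supremum over $t$ of the maximal correlation between these two $\sigma$-fields. The sequence is $\alpha$-, $\phi$- or $\rho$-mixing if the corresponding coefficient tends to zero.

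Recall that $\phi$-mixing implies $\rho$-mixing, which implies $\alpha$-mixing (Bradley, 2005).

Put $\eta_t=\epsilon_t-\mu$. Let $\Sigma_\epsilon$ be the covariance matrix of $\eta=(\eta_1,\dots,\eta_n)^T$. Its largest eigenvalue $\lambda_\epsilon$ is nondecreasing in $n$, and we assume it is positive. Define

$$
a_n=(s\lambda_\epsilon/n)^{1/2},\qquad \ell_n=\log(2p)/n,\qquad d_n=\min_{j\in S}|\theta_{0j}| .
$$

Let $\dot F(\theta)$ be the $n\times p$ Jacobian of $f(\theta)$, and let $\ddot F(\theta)[u,v]\in\mathbb R^n$ be its second derivative in the directions $u,v$. The Euclidean norm is $\|\cdot\|$.

Fix integers $k=k_n$ with $1\le k\le p-s$. A vector is called *sparse* if it has at most $k$ nonzero coordinates outside $S$, and $\Theta_k$ is the set of sparse points of $\Theta$. The choice $k=1$ suffices for the existence of an oracle local minimizer. The choice $k=p-s$ gives $\Theta_k=\Theta$.

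**Assumption 1.**

1. $\Theta$ is convex and contains a ball of fixed radius about $\theta_0$, and $f(\theta)$ is twice continuously differentiable. For all $\theta\in\Theta_k$ and all sparse unit vectors $u,v$,
$$
\|\dot F(\theta)u\|_n\le K,\quad \|\ddot F(\theta)[u,v]\|_n\le K,\quad \|(\ddot F(\theta)-\ddot F(\theta_0))[u,v]\|_n\le\omega(\|\theta-\theta_0\|).
$$
Here $K$ is a constant and $\omega$ is a fixed increasing concave function with $\omega(0+)=0$ and $\omega(x)\ge x$.
2. $\|A^{1/2}\dot F(\theta_0)u\|_n^2\ge c_0>0$ for all sparse unit vectors $u$.
3. $s^{1/2}\omega(a_n)\to0$ and $\ell_n\le1$.
4. $\{\epsilon_t^2\}$ is uniformly integrable.
5. One of the following holds.
   - (a) $\phi(m)\to0$.
   - (b) $\rho(m)\to0$.
   - (c) For some $\delta>0$, $\{|\epsilon_t|^{2+\delta}\}$ is uniformly integrable and $\sum_m m^{2/\delta}\alpha(m)<\infty$.

Fix any $\gamma\in(0,1/2)$ and define

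$$
e_n=\begin{cases}(\lambda_\epsilon\ell_n)^{1/2}&\text{in case (a)},\\ \ell_n^{1/2-\gamma}&\text{in case (b)},\\ \ell_n^{1/2}&\text{in case (c)},\end{cases}
\qquad
\kappa_n^2=\frac1n\sum_{t=1}^n\max_{j\le p}\,(A\dot F(\theta_0))_{tj}^2 .
$$

If several cases apply, any of them may be used. Put $r_n=\min\{\kappa_ne_n,\ (p\lambda_\epsilon/n)^{1/2}\}$.

**Assumption 2.** The penalty is $p_{\tau_n}(x)=\int_0^xq_{\tau_n}$, where $q_{\tau_n}\ge0$ is continuous on $[0,\infty)$, and:

1. $\beta_n=(q_{\tau_n}(|\theta_{0j}|)\operatorname{sgn}\theta_{0j})_{j\in S}$ satisfies $\|\beta_n\|=O(a_n)$.
2. $d_n/a_n\to\infty$, and $q_{\tau_n}$ has Lipschitz constant $o(s^{-1/2})$ on $[d_n/2,\infty)$.
3. $\tau_n/(r_n+a_n)\to\infty$.
4. For every $M>0$, $\liminf_n\inf_{0<x\le Ma_n}q_{\tau_n}(x)/\tau_n>0$.

Assumptions 1-(4) and (5) are the error conditions of You et al. (2022), except that their requirement $\sum_j\rho(2^j)<\infty$ is dropped from (b). We use that requirement only for the normal limit. For SCAD and the minimax concave penalty with shape parameter $a$, Assumption 2 holds when $r_n+a_n\ll\tau_n\le d_n/(2a)$.

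**Remark 1.** Let $p$ be fixed, let $\theta_0$ be a fixed interior point, and take $k=p-s$. Assumption 1 of You et al. (2022) implies ours on a ball about $\theta_0$. Since $r_n=O((\lambda_\epsilon/n)^{1/2})$, their penalty conditions imply ours apart from the vanishing Lipschitz constant. A condition of that kind is needed to keep the curvature of the penalty out of the limit law, and one appears in You et al. (2023).

**Remark 2.** The factor $\kappa_n$ is bounded when the partial derivatives of $f$ and the ratio $\|W\|_1\|W\|_\infty/\lambda_w$ are bounded. Suppose that $f(x;\theta)=g(x^T\theta)$ with $g',g'',g'''$ bounded, as for the logistic function and its logarithm. Then Assumption 1-(1) holds with $\omega(x)=Cx$ if $n^{-1}\sum_t(x_t^Tu)^6$ is bounded over sparse unit vectors. For bounded covariates and bounded $s+k$, this is true for every $p$. With linear $\omega$, the first part of Assumption 1-(3) reads $s^2\lambda_\epsilon=o(n)$.

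### 2.3 Theoretical results

We begin with existence and consistency. The rate does not involve $p$.

**Theorem 1.** Under Assumptions 1 and 2, with probability tending to one $Q_n$ has a local minimizer $\theta^*$ in $\Theta$ that is supported in $S$, and $\|\theta^*-\theta_0\|=O_p(a_n)$.

Let $\dot F_S$ consist of the first $s$ columns of $\dot F(\theta_0)$, and put $\Gamma_n=\dot F_S^TA\dot F_S/n$. For deterministic unit vectors $u_n\in\mathbb R^s$, put $h_n=A\dot F_S\Gamma_n^{-1}u_n/n$ and $\sigma_n^2=h_n^T\Sigma_\epsilon h_n$.

**Theorem 2 (Oracle property).** Let Assumptions 1 and 2 hold, and let $\hat\theta$ be any sparse local minimizer of $Q_n$ with $\|\hat\theta-\theta_0\|=O_p(a_n)$.

(i) With probability tending to one, $\hat\theta=\theta^*$ and $\operatorname{sgn}\hat\theta_j=\operatorname{sgn}\theta_{0j}$ for all $j\le p$.

(ii) We have

$$
u_n^T(\hat\theta_S-\theta_{0S}+\Gamma_n^{-1}\beta_n)=h_n^T\eta+o_p\big((\lambda_\epsilon/n)^{1/2}\big).
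$$

Suppose also that $\liminf n\sigma_n^2/\lambda_\epsilon>0$, that $\|h_n\|_\infty=o(\sigma_n)$ and, in case (b), that $\sum_j\rho(2^j)<\infty$. Then

$$
\sigma_n^{-1}u_n^T(\hat\theta_S-\theta_{0S}+\Gamma_n^{-1}\beta_n)\xrightarrow{d}N(0,1).
$$

(iii) Suppose that $\tau_n=o(\min\{d_n,s^{-1/2}\})$ and that, for some constant $a\ge1$ and every $\varepsilon>0$,

$$
a^{-1}\tau_n1\{x\le\tau_n/a\}\le q_{\tau_n}(x)\le a\tau_n1\{x\le a\tau_n\}, \tag{2.1}
$$

$$
\liminf_n\ \inf\{\|A^{1/2}(f(\theta)-f(\theta_0))\|_n:\theta\in\Theta_k,\ \|\theta-\theta_0\|\ge\varepsilon\}>0, \tag{2.2}
$$

$$
\log\binom{p-s}{k}+(s+k)\log(2+\operatorname{diam}\Theta_k)=o(n). \tag{2.3}
$$

Then, with probability tending to one, $\theta^*$ is the unique global minimizer of $Q_n$ on $\Theta_k$. It is also the oracle estimator, that is, the unique minimizer of $L_n$ over the points of $\Theta$ supported in $S$.

For fixed $p$, the conditions on $\sigma_n$ and $h_n$ follow from Assumptions 1-(3) and (4) of You et al. (2022). In their notation, part (ii) gives the limiting covariance $\Gamma_{11}^{-1}(\Gamma_\epsilon)_{11}\Gamma_{11}^{-1}$. This corrects the matrix $(\Gamma^{-1}\Gamma_\epsilon\Gamma^{-1})_{11}$ in their Theorem 2, which belongs to the unpenalized fit of the full model. For example, take a linear model with $s=1$, $W=I$, independent standard normal errors and two standardized regressors of correlation $r$. The limiting variance is $1$, whereas their formula gives $1/(1-r^2)$.

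The probabilistic basis of Theorems 1 and 2 is the following inequality.

**Theorem 3.** Let $\sup_tE\eta_t^2<\infty$, let Assumption 1-(5) hold, and let $\ell_n\le1$. For all deterministic $z_1,\dots,z_n\in\mathbb R^p$,

$$
E\Big\|\frac1n\sum_{t=1}^nz_t\eta_t\Big\|_\infty\le C\,e_n\Big(\frac1n\sum_{t=1}^n\|z_t\|_\infty^2\Big)^{1/2}.
$$

The constant depends only on the law of the error sequence and, in case (b), on $\gamma$. In case (a) it is an absolute constant times $m^{1/2}$, for any $m$ with $\phi(m)\le1/4$.

Case (b) is the hardest, because $\rho$-mixing gives contraction in $L^2$ but not in the maximum norm. We treat the maximizing column as a random vector of entropy at most $\log(2p)$ and project it alternately on the past and on the future. Each projection increases a suitable measure of its complexity by a bounded factor, and reduces the remainder by the factor $\rho(m)$.

## 3. Sharpness of the Conditions

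Suppose that $s$ and $\kappa_n$ are bounded, $d_n$ is bounded away from zero, and Assumption 1 holds. Case (a) is contained in case (b), so in all three cases we may take $r_n+a_n\to0$ whenever $\log p=o(n)$. SCAD with a slowly vanishing $\tau_n$ then satisfies Assumption 2.

Conversely, consider a linear model with covariates bounded by one, independent $N(0,1)$ errors, and one nonzero coefficient of size $d_n$. By Fano's inequality, every selection rule has worst-case error probability at least

$$
1-\frac{nd_n^2/2+\log2}{\log p}.
$$

Hence $\log p=o(n)$ is necessary if every fixed signal is to be found. The same bound shows that $d_n$ must be at least of order $\ell_n^{1/2}$. In cases (a) and (c), with $\kappa_n$ and $\lambda_\epsilon$ bounded and $s=O(\log p)$, Assumption 2 can be met as soon as $d_n\gg\ell_n^{1/2}$.

In case (b), the penalty level that works for Gaussian errors can fail. This happens even with light tails and $\sum_j\rho(2^j)<\infty$.

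**Theorem 4.** There are $c>0$ and a centered error sequence with uniformly sub-Gaussian marginals, with all eigenvalues of $\Sigma_\epsilon$ in $[1,2]$, and with $\rho(m)\le5\exp(-c\sqrt{\log m})$, for which the following holds. Along a subsequence of sample sizes there are linear models satisfying Assumption 1, with $s=1$, $p\le n$, $W=I$, $\kappa_n\le1$ and orthogonal columns, such that if

$$
q_{\tau_n}(0)\le n^{-1/2}\exp(c\sqrt{\log n}),
$$

then with probability tending to one no local minimizer of $Q_n$ is supported in $S$.

## 4. Conclusion

The error conditions used for the oracle property in fixed dimension suffice throughout the range $\log p=o(n)$. The three mixing conditions play the same role when $p$ is fixed, but $\rho$-mixing can require a larger penalty when $p$ grows. The exact size of this loss lies between the bounds of Theorems 3 and 4 and remains open. We have not addressed estimation of $\sigma_n$, data-driven choice of $\tau_n$, or computation of the global minimizer.

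## Supplementary Material

### S1. Proof of Theorems

Theorems 1 and 2 are deduced from Theorem 3, which is then proved independently. Constants $C$ and $c$ may change from line to line.

**Proof of Theorem 1.** Put $D(\theta)=f(\theta)-f(\theta_0)$, $Z=\dot F(\theta_0)^TA\eta/n$ and $N[u,v]=\langle A\ddot F(\theta_0)[u,v],\eta\rangle_n$. Since $A\mathbf 1=0$,

$$
\begin{aligned}
u^T\nabla L_n(\theta)&=\langle A\dot F(\theta)u,\ D(\theta)-\eta\rangle_n,\\
u^T\nabla^2L_n(\theta)v&=\langle A\dot F(\theta)u,\dot F(\theta)v\rangle_n+\langle A\ddot F(\theta)[u,v],\ D(\theta)-\eta\rangle_n .
\end{aligned}
$$

Let $\theta\in\Theta_k$, $x=\|\theta-\theta_0\|$, and let $u,v$ be sparse unit vectors. The segment from $\theta_0$ to $\theta$ lies in $\Theta_k$. Hence $\|D(\theta)\|_n\le Kx$ and $\|(\dot F(\theta)-\dot F(\theta_0))u\|_n\le Kx$. By the Cauchy–Schwarz inequality,

$$
\|\nabla L_n(\theta)+Z\|_\infty\le K(K+\|\eta\|_n)\,x, \tag{S1.1}
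$$

$$
\big|u^T\nabla^2L_n(\theta)v-\langle A\dot F(\theta_0)u,\dot F(\theta_0)v\rangle_n+N[u,v]\big|\le(3K^2+\|\eta\|_n)\,\omega(x). \tag{S1.2}
$$

We have $\|\eta\|_n=O_p(1)$, and $E\langle Ab,\eta\rangle_n^2\le\lambda_\epsilon\|b\|_n^2/n$ for deterministic $b$. Let $N_S$ be the $s\times s$ block of $N$. Summing second moments over entries gives, for bounded deterministic $w\in\mathbb R^s$,

$$
\|Z_S\|=O_p(a_n),\qquad\|N_Sw\|=O_p(a_n),\qquad\|N_S\|_F=O_p(s^{1/2}a_n)=o_p(1). \tag{S1.3}
$$

In the same way $\|Z\|=O_p((p\lambda_\epsilon/n)^{1/2})$. Together with Theorem 3, this gives $\|Z\|_\infty=O_p(r_n)$. By (S1.1) and Assumption 2-(3), for every $M$,

$$
\sup\{\|\nabla L_n(\theta)\|_\infty:\theta\in\Theta_k,\ \|\theta-\theta_0\|\le Ma_n\}=o_p(\tau_n). \tag{S1.4}
$$

Choose $t_n\to0$ with $a_n\ll t_n\le d_n/2$. Let $\mathcal B$ be the set of points supported in $S$ within distance $t_n$ of $\theta_0$. By (S1.2), (S1.3) and Assumptions 1-(2) and 2-(2), the restriction of $Q_n$ to $\mathcal B$ is $(c_0/2)$-strongly convex with probability tending to one. Its gradient at $\theta_0$ is $\beta_n-Z_S$. Its minimizer $\theta^*$ therefore satisfies

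$$
\|\theta^*-\theta_0\|\le4\|\beta_n-Z_S\|/c_0=O_p(a_n),
$$

and lies in the relative interior of $\mathcal B$ with probability tending to one.

Assumption 2-(4) gives $p_{\tau_n}(x)\ge c\tau_nx$ for $x\le a_n$. By (S1.4) and continuity, with probability tending to one $\|\nabla L_n\|_\infty<c\tau_n$ in a neighborhood of $\theta^*$ in $\mathbb R^p$. Near $\theta^*$, setting the coordinates outside $S$ to zero thus does not increase $Q_n$, and it produces a point of $\mathcal B$. Hence $\theta^*$ is a local minimizer in $\Theta$. ∎

**Lemma 1.** Let Assumptions 1-(4) and (5) hold. Let $V_n\subset\{v:\|v\|_n\le K\}$ be deterministic sets that have, for every $\varepsilon>0$, an $\varepsilon$-net in $\|\cdot\|_n$ of size $e^{o(n)}$. Then $\sup_{v\in V_n}|\langle v,\eta\rangle_n|=o_p(1)$.

*Proof.* Let $\xi_t$ be $\eta_t1\{|\eta_t|\le T\}$ minus its mean, and put $\tilde\eta_t=\xi_t-E(\xi_t\mid\mathcal F_1^{t-m})$. An empty index range means the trivial $\sigma$-field. The covariance inequality for bounded variables gives $E\{E(\xi_t\mid\mathcal F_1^{t-m})^2\}\le16T^2\alpha(m)$. Choose $T$ and then $m$ so that $\sup_tE(\eta_t-\tilde\eta_t)^2\le\varepsilon^2$.

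On each residue class modulo $m$, the $\tilde\eta_t$ are martingale differences bounded by $4T$. For an $\varepsilon$-net of size $M_n$, the Azuma–Hoeffding bound yields

$$
E\sup_{v\in V_n}|\langle v,\eta\rangle_n|\le4mTK\{2\log(2M_n)/n\}^{1/2}+\varepsilon(K+E\|\eta\|_n).
$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 2** (Peligrad and Utev, 1997, Theorem 2.2). Let Assumptions 1-(4) and (5) hold, with $\sum_j\rho(2^j)<\infty$ in case (b). If deterministic $b_n\in\mathbb R^n$ satisfy $\sup_n\|b_n\|<\infty$, $\|b_n\|_\infty\to0$ and $\operatorname{var}(b_n^T\eta)=1$, then $b_n^T\eta\xrightarrow{d}N(0,1)$.

No lower bound on $\operatorname{var}(\eta_t)$ is needed here. One may add independent standard normal variables, which does not increase the mixing coefficients, and then divide out their characteristic function along subsequences on which $\|b_n\|$ converges.

**Proof of Theorem 2.**

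*Proof of (i).* Suppose that $\|\hat\theta-\theta_0\|\le Ma_n$ and $\hat\theta_j\ne0$ for some $j\notin S$. Stationarity gives $|\partial_jL_n(\hat\theta)|=q_{\tau_n}(|\hat\theta_j|)\ge c_M\tau_n$. By (S1.4) this event has probability tending to zero. Thus, with probability tending to one, $\hat\theta$ is a stationary point of $Q_n$ on $\mathcal B$, and strong convexity gives $\hat\theta=\theta^*$. Every point of $\mathcal B$ has the same signs as $\theta_0$.

*Proof of (ii).* Put $\Delta=\theta^*_S-\theta_{0S}$ and $w=\Gamma_n^{-1}u_n$, so that $\|w\|\le1/c_0$. Multiply the stationarity equation on $S$ by $w^T$, and integrate (S1.2) from $\theta_0$ to $\theta^*$. With Assumption 2-(2), this gives

$$
0=w^T(\beta_n-Z_S+\Gamma_n\Delta-N_S\Delta)+\{O_p(\omega(\|\Delta\|))+o_p(s^{-1/2})\}\|\Delta\|.
$$

Concavity gives $\omega(\|\Delta\|)=O_p(\omega(a_n))$, and (S1.3) gives $w^TN_S\Delta=O_p(a_n^2)$. By Assumption 1-(3), this term and the remainder are $o_p(a_ns^{-1/2})$. Since $w^TZ_S=h_n^T\eta$, the expansion follows. Finally $\|h_n\|^2\le C/n$, so Lemma 2 applies to $h_n/\sigma_n$.

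*Proof of (iii).* Put $g(\theta)=A^{1/2}D(\theta)$ and consider the classes

$$
\Big\{\frac{A^{1/2}g(\theta)}{\max(1,\|g(\theta)\|_n)}:\theta\in\Theta_k\Big\},\qquad\{A\ddot F(\theta_0)[u,u]:u\text{ sparse},\ \|u\|=1\}.
$$

Each is bounded. Each is a union of $\binom{p-s}{k}$ uniformly Lipschitz images of subsets of $\mathbb R^{s+k}$ with diameter at most $2+\operatorname{diam}\Theta_k$. By (2.3), Lemma 1 applies to both.

The first class gives, uniformly on $\Theta_k$,

$$
L_n(\theta)-L_n(\theta_0)\ge\tfrac12\|g(\theta)\|_n^2-o_p(1)\max(1,\|g(\theta)\|_n).
$$

Let $\mathcal N=\{\theta\in\Theta_k:L_n(\theta)\le L_n(\theta_0)+sa^2\tau_n^2\}$. Since $s\tau_n^2\to0$, condition (2.2) implies $\sup_{\mathcal N}\|\theta-\theta_0\|=o_p(1)$. By (2.1), $p_{\tau_n}\le a^2\tau_n^2$. Hence $\mathcal N$ contains every $\theta\in\Theta_k$ with $Q_n(\theta)\le Q_n(\theta^*)$ or $L_n(\theta)\le L_n(\theta^*)$.

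The second class and (S1.2) show that, with probability tending to one, for all $\theta\in\mathcal N$ and $v=\theta-\theta^*$,

$$
L_n(\theta)-L_n(\theta^*)\ge\sum_{j=1}^p\{v_j\,\partial_jL_n(\theta^*)+c_0v_j^2/4\}. \tag{S1.5}
$$

The penalty is constant on $\mathcal B$, so $\partial_jL_n(\theta^*)=0$ for $j\in S$. Therefore $\theta^*$ is the oracle estimator.

Now add $p_{\tau_n}(|\theta_j|)-p_{\tau_n}(|\theta_j^*|)$ to the $j$th term of (S1.5). The result is positive whenever $v_j\ne0$:

- For $j\notin S$, (2.1) gives $p_{\tau_n}(x)+c_0x^2/4\ge c\tau_nx$ for all $x\ge0$, while $\|\nabla L_n(\theta^*)\|_\infty=o_p(\tau_n)$.
- For $j\in S$, the penalty changes only if $|\theta_j|<a\tau_n$. In that case $|v_j|\ge d_n/4$, and the penalty decreases by at most $a^2\tau_n^2=o(d_n^2)$.

Hence $Q_n(\theta)>Q_n(\theta^*)$ for every other $\theta\in\Theta_k$. ∎

The next three lemmas prepare case (b) of Theorem 3. In them the probability space is finite. Shannon entropy and mutual information, with natural logarithms, are denoted by $H$ and $I$. For random vectors in $\mathbb R^n$, write

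$$
|v|_r=\Big(\frac1n\sum_tE|v_t|^r\Big)^{1/r},\qquad [v,w]=\frac1n\sum_tE\,v_tw_t .
$$

Fix $\nu=2/\gamma>4$ and $\vartheta=1/2-1/\nu$.

**Lemma 3.** Let $Y$ be a random element, $\mathcal F$ a $\sigma$-field and $\delta\in(0,1]$. Suppose that $I(Y;1_B)\le\delta^2H(1_B)$ for every $B\in\mathcal F$. Then, for every real function $g$,

$$
\|E(g(Y)\mid\mathcal F)-Eg(Y)\|_{L^\nu}\le C_\nu\,\delta\,\|g(Y)\|_{L^\nu}.
$$

*Proof.* Take $B\in\mathcal F$ and $D\in\sigma(Y)$ with probabilities $b,d>0$, and put $\pi=P(D\mid B)$. Let $\mathrm{kl}$ denote binary relative entropy. We have

$$
b\,\mathrm{kl}(\pi,d)\le I(1_D;1_B)\le\delta^2H(1_B)\le\delta^2b\log(e/b).
$$

We claim that, for every $r\ge4$,

$$
|\pi-d|\le C_r\,\delta\,(d/b)^{1/r}. \tag{S1.6}
$$

If $\pi\le e^2\sqrt d$, use $\mathrm{kl}(\pi,d)\ge(\pi-d)^2/\{2\max(\pi,d)\}$. It gives $|\pi-d|\le C\delta d^{1/4}\{\log(e/b)\}^{1/2}$, which implies (S1.6).

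If $\pi>e^2\sqrt d$, use $\mathrm{kl}(\pi,d)\ge\pi\log\{\pi/(ed)\}\ge(\pi/2)\log(e/d)$. It gives $\pi\le2\delta^2\{1+\log_+(d/b)\}$. Also $\pi\le\min(1,d/b)$. The geometric mean of these two bounds is at most $C_r\delta(d/b)^{1/r}$, and $0<\pi-d\le\pi$. This proves the claim.

Let $Ug=E(g\mid\mathcal F)-Eg$ for $\sigma(Y)$-measurable $g$. Applying (S1.6) to $B=\{\pm U1_D>x\}$ gives

$$
x\,P(|U1_D|>x)^{1/r}\le2C_r\,\delta\,P(D)^{1/r}.
$$

Thus $U/\delta$ is of restricted weak type $(r,r)$ for $r=4$ and $r=2\nu$. By the Marcinkiewicz interpolation theorem in its Stein–Weiss form (Grafakos, 2014, Theorem 1.4.19), such a linear operator is bounded on $L^\nu$. Its norm depends only on the exponents and the two weak-type constants. ∎

The following lemma shows that the predictions of a vector of small entropy can themselves be approximated with small entropy. The proof uses an entropy increment argument in the style of Tao (2006). Updating only when an update is informative is also the idea behind the algorithm of Hardt and Rothblum (2010).

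**Lemma 4.** Let $(\mathcal G_t)_{t\le n}$ be an increasing or decreasing sequence of $\sigma$-fields, and put $Tv=(E(v_t\mid\mathcal G_t))_{t\le n}$. For every random vector $v$ and every $\delta\in(0,1]$, there is a random vector $w$ with

$$
H(w)\le\delta^{-2}H(v),\qquad|Tv-w|_\nu\le C_\nu\,\delta\,|v|_\nu .
$$

*Proof.* Reversing time if necessary, assume that the sequence increases. Start with the trivial partition. At step $t=1,\dots,n$, repeat the following operation as long as possible: if an atom $G$ of the current partition and an event $B\in\mathcal G_t$ satisfy

$$
I(v;1_B\mid G)>\delta^2H(1_B\mid G),
$$

split $G$ by $B$. The repetition ends because the space is finite. Let $\mathcal M_t$ be the partition after step $t$. Its atoms belong to $\mathcal G_t$.

By the chain rule, a split adds $P(G)H(1_B\mid G)$ to the entropy of the partition. It adds $P(G)I(v;1_B\mid G)$ to the mutual information between the partition and $v$. Hence

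$$
\delta^2H(\mathcal M_n)\le I(v;\mathcal M_n)\le H(v).
$$

Put $w_t=E(v_t\mid\mathcal M_t)$. Then $w$ is $\mathcal M_n$-measurable, which gives the entropy bound. On each atom $G$ of $\mathcal M_t$, Lemma 3 applies under $P(\cdot\mid G)$ and gives

$$
E(|(Tv)_t-w_t|^\nu\mid G)\le(C_\nu\delta)^\nu E(|v_t|^\nu\mid G).
$$

Average over $G$ and $t$. ∎

Define a cost and the seminorm it generates:

$$
c(v)=\min\{1,H(v)/n\}^\vartheta\,|v|_\nu,\qquad\|v\|_*=\inf\Big\{\sum_ic(v^{(i)}):v=\sum_iv^{(i)}\Big\},
$$

where the infimum is over finite sums. Note that $\|v\|_*\le c(v)\le|v|_\nu$.

**Lemma 5.**

(i) There is $M\ge2$, depending only on $\nu$, such that $\|Tv\|_*\le M\|v\|_*$ for every operator $T$ in Lemma 4.

(ii) Let $T_1$ and $T_2$ be these operators for $\mathcal G_t=\mathcal F_1^{t-m}$ and $\mathcal G_t=\mathcal F_{t+m}^n$, respectively. If each $\xi_t$ is $\mathcal F_t^t$-measurable, then

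$$
|[v,\xi-T_i\xi]|\le3\sqrt m\,\|v\|_*\,|\xi|_2,\qquad i=1,2 .
$$

*Proof.* In both parts it suffices to prove the bound with $c(v)$ in place of $\|v\|_*$ on the right. If $H(v)\ge n$, both bounds follow from Jensen's and the Cauchy–Schwarz inequalities. Assume therefore that $H(v)<n$.

(i) For $i\ge0$, let $w^{(i)}$ be given by Lemma 4 with $\delta^2=2^{-i}$, and put $w^{(-1)}=0$. Then

$$
H(w^{(i)}-w^{(i-1)})\le2^{i+1}H(v),\qquad|w^{(i)}-w^{(i-1)}|_\nu\le C2^{-i/2}|v|_\nu .
$$

Moreover $\|Tv-w^{(i)}\|_*\le|Tv-w^{(i)}|_\nu\to0$. Hence $\|Tv\|_*\le C\sum_{i\ge0}2^{i(\vartheta-1/2)}c(v)$, and the series converges.

(ii) By time reversal it suffices to treat $d=\xi-T_1\xi$. Define $r\in(1,2)$ by $1/r=1/2+1/\nu$, and put $V_t=|d_t|^r+E(|d_t|^r\mid\mathcal F_1^{t-m})$. For all real $x$,

$$
e^{x-|x|^r}\le1+x+|x|^r .
$$

Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, while for $|x|>1$ the left side is at most one and the right side is at least one.

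Fix a residue class modulo $m$. For deterministic $w$, let $G(w)=\sum(w_td_t-|w_t|^rV_t)$, summed over that class. The $d_t$ in the class are martingale differences, so successive conditioning gives $Ee^{G(w)}\le1$. Let $\pi$ be the probability mass function of $v$. For $b>0$, Jensen's inequality yields

$$
EG(bv)-H(v)\le\log E\{\pi(v)e^{G(bv)}\}\le\log\sum_w\pi(w)Ee^{G(bw)}\le0 .
$$

Sum over the $m$ classes and apply Hölder's inequality with exponents $\nu/r$ and $2/r$:

$$
b\,[v,d]\le mH(v)/n+2b^r|v|_\nu^r\,|d|_2^r .
$$

Optimizing over $b$ gives $[v,d]\le3\{mH(v)/n\}^\vartheta|v|_\nu|d|_2$. The same holds for $-v$, and $|d|_2\le|\xi|_2$. ∎

**Proof of Theorem 3.** Put $b_t=\|z_t\|_\infty$.

*Case (a).* Normalize so that $\sum b_t^2=1$, and set $z_t=0$ for $t>n$. Let $R=\lceil\log(2p)\rceil$, take $m$ with $\phi(m)\le1/4$, and define $w>0$ by $w^2=72(m+1)\lambda_\epsilon/R$. Fix $j$ and put $U_t=\sum_{i\le t}z_{ij}\eta_i$. With $\inf\emptyset=\infty$, define

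$$
\chi(u)=\inf\Big\{t>u:\sum_{u<i\le t}b_i^2>1/R\Big\},\qquad T(u)=\inf\{t>u:|U_t-U_u|>w\}.
$$

We first show, by the classical Ottaviani argument for $\phi$-mixing sequences (see Peligrad, 1985), that

$$
P(T(u)<\chi(u))\le1/4. \tag{S1.7}
$$

Let $v=\chi(u)-1$, or $v=\max(u,n)$ if $\chi(u)=\infty$. By Chebyshev's inequality, an increment of $U$ over a subinterval of $(u,v]$ exceeds $w/3$ in absolute value with probability at most $1/\{8(m+1)\}$. Given $T(u)=t\le v$, the sum over $t+m\le i\le v$ is therefore at most $w/3$ in absolute value with probability at least $1/2$. When this happens, either $|U_v-U_u|>w/3$, or the fewer than $m$ intervening terms force $m\sum_{u<i\le v}b_i^2\eta_i^2>w^2/9$. Since $E\eta_i^2\le\lambda_\epsilon$ for $i\le n$, the last event has probability at most $m/\{8(m+1)\}$. Thus $\frac12P(T(u)\le v)\le\frac18$, which is (S1.7).

Now define stopping times by $s_0=0$ and

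$$
u_i=s_{i-1}+m-1,\qquad s_i=\min\{T(u_i),\chi(u_i)\}.
$$

Let $N_j$ be the first $i$ with $s_i=\infty$. Call stage $i$ *full* if $s_i=\chi(u_i)$. The event in (S1.7) belongs to $\mathcal F_{u+1}^\infty$. Given the history up to a finite $s_{i-1}$, stage $i$ is therefore full with probability at least $3/4-\phi(m)\ge1/2$.

A full stage with $s_i<\infty$ uses more than $1/R$ of the mass $\sum b_t^2$, so there are fewer than $R$ such stages. It follows that

$$
P(N_j>l)\le P\{\mathrm{Bin}(l,1/2)<R\}\le e^{R-l/3}.
$$

A union bound gives $E\max_jN_j\le CR$.

Each stage contributes to $U_n$ one increment of absolute value at most $w$ and at most $m$ further terms. By the Cauchy–Schwarz inequality,

$$
|U_n|\le wN_j+\Big(mN_j\sum_tb_t^2\eta_t^2\Big)^{1/2}.
$$

Taking the maximum over $j$ and then expectations gives $E\|\sum z_t\eta_t\|_\infty\le C(m\lambda_\epsilon R)^{1/2}$.

*Case (b).* Replace each $\eta_t$ by its conditional expectation given a finite sub-$\sigma$-field of $\sigma(\eta_t)$. This preserves the means and does not increase the variances or $\rho$. Such replacements approximate $\eta$ in $L^2$, so we may assume that the probability space is finite.

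Put $\xi_t=b_t\eta_t$. Among the $2p$ vectors $\pm(z_{tj}/b_t)_{t\le n}$, with $0/0=0$, let $v$ be one that maximizes the inner product with $\xi$. Then

$$
E\Big\|\frac1n\sum z_t\eta_t\Big\|_\infty=[v,\xi],\qquad|v|_\nu\le1,\qquad\|v\|_*\le\ell_n^\vartheta .
$$

Take $M$ from Lemma 5. It does not depend on $m$, so we can fix $m$ with $\rho(m)\le M^{-1/\gamma}$. Let $T_i$ equal $T_1$ for odd $i$ and $T_2$ for even $i$. Put $v^{(0)}=v$ and $v^{(i)}=T_iv^{(i-1)}$. These operators are self-adjoint for $[\cdot,\cdot]$, so for every $J\ge0$,

$$
[v,\xi]=\sum_{i=1}^J[v^{(i-1)},\xi-T_i\xi]+[v,T_1T_2\cdots T_J\xi].
$$

In the last term, each conditional expectation acts on a centered variable whose indices lie at distance at least $m$ on one side of the conditioning indices. Hence $|T_1\cdots T_J\xi|_2\le\rho(m)^J|\xi|_2$. Lemma 5 now gives

$$
[v,\xi]\le\{3\sqrt m\,M^J\ell_n^\vartheta+\rho(m)^J\}\,|\xi|_2 .
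$$

Choose $J=\lceil(\gamma/2)\log_M(1/\ell_n)\rceil$. Then $M^J\le M\ell_n^{-\gamma/2}$ and $\rho(m)^J\le\ell_n^{1/2}$. Since $\vartheta=(1-\gamma)/2$, we obtain

$$
[v,\xi]\le(3\sqrt m\,M+1)\,\ell_n^{1/2-\gamma}\,|\xi|_2 .
$$

Finally, $|\xi|_2^2\le Cn^{-1}\sum b_t^2$.

*Case (c).* Inequality (2.2) of Dedecker and Merlevède (2015), applied to second moments, gives for centered adapted vectors $X_t$ and $r\ge2$

$$
E\Big\|\sum X_t\Big\|_{\ell_r}^2\le4r\sum_{i\le t}E\big(\|X_i\|_{\ell_r}\|E(X_t\mid\mathcal F_1^i)\|_{\ell_r}\big).
$$

Take $X_t=z_t\eta_t$ and $r=2+\log p$, so that $\|z_t\|_{\ell_r}\le eb_t$. Let $\psi_t$ be the decreasing quantile function of $|\eta_t|$. For $i<t$, apply the covariance inequality of Rio (1993) to $\eta_t$ and $|\eta_i|\operatorname{sgn}E(\eta_t\mid\mathcal F_1^i)$. It gives

$$
b_ib_t\,E|\eta_iE(\eta_t\mid\mathcal F_1^i)|\le4b_ib_t\int_0^{\alpha(t-i)}\psi_i\psi_t\le2\int_0^{\alpha(t-i)}(b_i^2\psi_i^2+b_t^2\psi_t^2).
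$$

The sum over $i<t$ is at most $4\sum_tb_t^2\int_0^1\alpha^{-1}\psi_t^2$, where $\alpha^{-1}(x)=\#\{m\ge1:\alpha(m)>x\}$. These integrals are uniformly bounded by Hölder's inequality, because $\int_0^1(\alpha^{-1})^{1+2/\delta}\le C\sum m^{2/\delta}\alpha(m)$. The terms with $i=t$ contribute at most $C\sum b_t^2$. Hence $E\|\sum X_t\|_\infty^2\le C\log(2p)\sum b_t^2$. ∎

**Proof of Theorem 4.** We use the Csáki–Fischer product rule (Bradley, 2005, Section 5). It states that, for independent pairs $(U_j,V_j)$, the maximal correlation between $(U_j)_j$ and $(V_j)_j$ is the supremum of the maximal correlations within pairs.

For $i\ge1$, put $\delta=2^{-i}$, $F=16^i$, $N=2^{30i^2}$ and $n_i=NF$. We construct a segment of errors of length $n_i$.

*Step 1: a random interval.* Let $J$ equal each nonempty subinterval of $\{1,\dots,F\}$ of length $a$ with probability $w(a)=\delta F^{-2}a^{-5i}$, and let it be empty otherwise. Then $P(J\ne\emptyset)\le E|J|\le\delta$. Put $\zeta_l=1\{l\in J\}$.

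Let $X$ and $Y$ be functions of $J\cap[1,l]$ and $J\cap(l,F]$, respectively, shifted so that they vanish at the empty set. Their product is zero unless $J=(l-a,l+b]$ with $a,b\ge1$. We have $w(a+b)\le2^{-5i}\{w(a)w(b)\}^{1/2}$. Also $P(J\cap[1,l]=(l-a,l])\ge w(a)$, and likewise on the right. The Cauchy–Schwarz inequality therefore gives

$$
|EXY|\le2^{-5i}F\,\|X\|_{L^2}\|Y\|_{L^2}=\delta\|X\|_{L^2}\|Y\|_{L^2}.
$$

Moreover $(EX)^2\le\delta EX^2\le EX^2/2$, and the same holds for $Y$. Thus the maximal correlation across any cut of $\zeta$ is at most $4\delta$.

*Step 2: Gaussian noise.* Put $\xi_l=\delta\zeta_l+g_l$, where the $g_l$ are independent standard normal variables, independent of $J$. Let $U=\zeta_{<l}$, and let $Y$ be a function of $\zeta_{\ge l}$. Write $\pi=P(\zeta_l=1\mid U)$ and $m_x=E(Y\mid U,\zeta_l=x)$. Then

$$
E(Y\mid U,\xi_l)=m_0+(m_1-m_0)P(\zeta_l=1\mid U,\xi_l).
$$

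Let $\varphi_0,\varphi_1$ be the $N(0,1)$ and $N(\delta,1)$ densities. Given $U$, the last conditional probability has variance

$$
\int\frac{\pi^2(1-\pi)^2(\varphi_1-\varphi_0)^2}{\pi\varphi_1+(1-\pi)\varphi_0}\le\pi(1-\pi)(e^{\delta^2}-1).
$$

Since $\operatorname{var}(Y\mid U)\ge(m_1-m_0)^2\pi(1-\pi)$, Step 1 gives

$$
\operatorname{var}E(Y\mid U,\xi_l)\le(16\delta^2+e^{\delta^2}-1)\operatorname{var}Y .
$$

So the maximal correlation between $(\zeta_{<l},\xi_l)$ and $\zeta_{\ge l}$ is at most $5\delta$.

*Step 3: the errors.* Take $N$ independent copies of this construction, and now regard $\zeta_l,g_l,\xi_l$ as vectors in $\mathbb R^N$. By the product rule, the bound of Step 2 still holds. Let $\mathsf M$ be a Sylvester–Hadamard matrix of order $N$. The segment consists of the consecutive blocks

$$
N^{-1/2}\mathsf M(\xi_l-E\xi_l),\qquad l=1,\dots,F .
$$

Its coordinates are uniformly sub-Gaussian by Hoeffding's lemma. Its covariance eigenvalues lie in $[1,2]$, because $N^{-1/2}\mathsf M$ is orthogonal and $E|J|\le1$.

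Consider a cut inside or at the end of block $l$. Let $\mathsf M_-$ and $\mathsf M_+$ be the rows of $\mathsf M$ before and after the cut. The three collections

$$
g_{<l},\qquad(\mathsf M_+g_l,\ g_{>l}),\qquad(\zeta,\ \mathsf M_-g_l)
$$

are independent. The first enters only the past and the second only the future. By the product rule, the maximal correlation across the cut is at most that between $(\zeta_{<l},\mathsf M_-\xi_l)$ and $\zeta_{\ge l}$. This is at most $5\delta$.

Concatenate independent segments for $i=1,2,\dots$. Since $n_i\le2^{34i^2}$,

$$
\rho(m)\le5\max\{2^{-i}:n_i>m\}\le5\exp(-c\sqrt{\log m}).
$$

*Step 4: the design.* Let $n=n_1+\dots+n_i\le2n_i$, $p=N-1$ and $\Theta=\mathbb R^p$. On each block of the last segment, take the nonconstant columns of $\mathsf M$ as the design. On earlier segments take the design to be zero. The columns are centered and orthogonal, with squared length $n_i$. Hence Assumption 1 holds and $\kappa_n\le1$.

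For every $\theta$ supported in $S$ and every $j\notin S$,

$$
-\partial_jL_n(\theta)=Z_j=\frac{\sqrt N}{n}\sum_{l=1}^F(\xi_{lj}-E\xi_{lj}).
$$

Consider the event that the $j$th interval is all of $\{1,\dots,F\}$ and $\sum_lg_{lj}\ge0$. These events are independent over $j$, and each has probability $w(F)/2=2^{-20i^2-9i-1}$. Since $Nw(F)\to\infty$, one of them occurs for some $j\notin S$ with probability tending to one. For that $j$,

$$
Z_j\ge\frac{\sqrt N\,\delta(F-1)}{n}\ge\frac{2^i}{3\sqrt n}.
$$

As $\log_2n\le35i^2$, this exceeds $n^{-1/2}\exp(c\sqrt{\log n})\ge q_{\tau_n}(0)$ for small $c$ and large $i$. At every $\theta$ supported in $S$, a small increase of $\theta_j$ then decreases $Q_n$. ∎
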